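\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{As}[Def]{Assumptions}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSm}{\mathbb{S}^m}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\mun}{\widehat{\mu}_n}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title{An Elementary Proof of\\ Finite Sample Smeariness on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\emph{Finite sample smeariness} (FSS) of Type I occurs when the rescaled variance of sample Fr\'echet means has a finite limit above its Euclidean value. By a theorem of Eltzner, Hundrieser and Huckemann, this happens for every nonsmeary, rotationally symmetric distribution with a unique mean on a sphere of dimension at least two, point masses excepted. We give a short and self-contained proof. It rests on one inequality: a Fr\'echet function exceeds its minimum by at most the squared distance to the minimizer. Because of it, sample Fr\'echet functions need only be evaluated at deterministic points, where they are sums of independent variables. No central limit theorem on manifolds, no empirical process theory and no moment assumption is required. The same proof covers all nonsmeary distributions with a unique mean that are not concentrated on a great hypersphere, as conjectured by those authors.
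\end{abstract}

\section{Introduction}

In a Euclidean space, the mean of $n$ independent observations has $1/n$ times the variance of one observation. Its counterpart on a curved space, the Fr\'echet mean \citep{F48}, can vary considerably more. Its rate of convergence may be slower, which is called \emph{smeariness} \citep{HH15,EH19}. Even at the usual rate its variance may be inflated \citep{Pennec19,HEH20}, which is called \emph{finite sample smeariness} (FSS). The main result of \citet[Theorem 6]{EHH21} is that on spheres this inflation persists in the limit for all nonsmeary rotationally symmetric distributions. Their Conjecture 7 proposes that symmetry is not needed.

Their argument is brief because it imports three ingredients: derivatives of an integral formula for the Fr\'echet function \citep{Eltzner20}, the central limit theorem (CLT) for Fr\'echet means \citep{BP05}, and the convergence of second moments in that CLT. Most of the difficulty lies in the last two. The squared distance is not smooth at the antipode, and convergence in distribution does not imply convergence of variances. \citet[Theorem 5.4]{Pal26} removes the symmetry for densities vanishing near the antipode, with the CLT and a uniform moment bound for the rescaled sample means as hypotheses. CLTs admitting mass near the cut locus have been proved under further regularity conditions \citep{EH19,HLW24,Nakabayashi26}.

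Here we obtain both the limit law and the moment bound from the single inequality (\ref{eq:key}), each in one paragraph. Apart from basic facts on integration and weak convergence, we use only the Euclidean law of large numbers, the Euclidean CLT and Hoeffding's inequality. We never differentiate a sample Fr\'echet function or estimate the supremum of a random process, and we need no preliminary consistency theorem.

The geometric ingredients are known. The inequality in Lemma \ref{lem:growth} is the reverse variance inequality of nonnegative curvature, cf.\ \citet{Ohta12,LPRS23}. That the antipode of a mean carries no mass is due to \citet{LB14}; see also \citet{LH25}, who argue by semiconcavity. The Hessian in Lemma \ref{lem:expansion} and the resulting value of the limit appear, in varying generality, in \citet{Pennec19,EHH21,Pal26}. Our contribution is the way Lemma \ref{lem:growth} is used. It plays the role that convexity plays in \citet{HP93}, in making pointwise convergence sufficient. The closest use of semiconcavity that we know of is by \citet{Nakabayashi26}, who derives bracketing entropy bounds from it, on far more general spaces.

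\section{Modulation of Fr\'echet Means on Spheres}

Throughout, $m\ge 2$, and $d(x,y)=\arccos(x^Ty)$ is the distance on the unit sphere $\SSm\subset\RR^{m+1}$. A random point $X$ on $\SSm$ and independent copies $X_1,\dots,X_n$ have the \emph{Fr\'echet functions}
\[ F(p)=\EE[d(X,p)^2] \quad\mbox{and}\quad F_n(p)=\frac1n\sum_{j=1}^n d(X_j,p)^2\,. \]

\begin{As}\label{as}
We suppose that
\begin{enumerate}
\item the law of $X$ is not a point mass,
\item $F$ has exactly one minimizer $\mu$,
\item $\mun$ is a measurable, possibly randomized, choice of a minimizer of $F_n$.
\end{enumerate}
\end{As}

The third item includes the uniform selection of \citet{EHH21}, whose terminology we follow.

\begin{Def}
With $V:=F(\mu)>0$, the \emph{modulation} is
\[ \fm_n:=\frac{n\,\EE[d(\mun,\mu)^2]}{V}\,. \]
We call $X$, or its mean,
\begin{itemize}
\item[(i)] \emph{nonsmeary} if $\sup_n\fm_n<\infty$, and \emph{smeary} otherwise,
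\item[(ii)] \emph{Type I finite sample smeary} if it is nonsmeary and $\fm_n$ converges to a limit greater than $1$.
\end{itemize}
\end{Def}

For $v\perp p$ let $\exp_p v=\cos(|v|)\,p+\sin(|v|)\,v/|v|$, with $\exp_p0=p$. Let $\log_p x$ be a preimage of $x$ of length $d(p,x)$. It is unique unless $x=-p$, in which case we fix any tangent vector of length $\pi$. At $v$, the map $\exp_p$ preserves radial lengths and scales orthogonal ones by $|\sin|v||/|v|\le1$. Hence
\begin{equation}\label{eq:lip}
d(\exp_p y,\exp_p v)\le|y-v|\qquad\mbox{for all } y,v\perp p\,.
\end{equation}
We identify the tangent space at $\mu$ with $\RR^m$ and set
\[ Y:=\log_\mu X\,,\qquad \theta:=|Y|\,,\qquad \Sigma:=\EE[YY^T]\,,\qquad\mbox{so that }\tr\Sigma=V\,. \]

\section{How Fast Can a Fr\'echet Function Grow?}

The first answer is global. It holds for every distribution, and in particular for empirical ones.

\begin{Lem}\label{lem:growth}
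Let $X$ have an arbitrary law on $\SSm$ and let $p$ be any minimizer of its Fr\'echet function $F$. Then $\EE[\log_pX]=0$, $\Prb\{X=-p\}=0$ and
\[ F(q)\le F(p)+d(p,q)^2\qquad\mbox{for all }q\in\SSm\,. \]
\end{Lem}

\begin{proof}
By (\ref{eq:lip}),
\[ F(p)\le F(\exp_pv)\le F(p)-2v^T\EE[\log_pX]+|v|^2\,. \]
Taking $v=\EE[\log_pX]$ shows that this vector is zero. It is zero for every choice of $\log_p(-p)$, so $-p$ has no mass. Finally, take $v=\log_pq$. \qed
\end{proof}

The second answer is local. We now know that $\theta<\pi$ a.s. Put $\kappa:=1-\theta\cot\theta$, which is positive for $0<\theta<\pi$, and $\kappa:=0$ for $\theta=0$. With the orthogonal projection $\Pi$ of $\RR^m$ onto $Y^\perp$, define
\[ A:=\Id-\kappa\Pi\,,\qquad R(v):=d(X,\exp_\mu v)^2-\theta^2+2Y^Tv\,. \]
Since $\EE[Y]=0$, we have $\EE[R(v)]=F(\exp_\mu v)-V\ge0$.

\begin{Lem}\label{lem:expansion}
The matrix $A$ is integrable and $\EE|R(v)-v^TAv|=o(|v|^2)$ as $v\to0$. In particular, $H:=\EE[A]$ is positive semidefinite and
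\begin{equation}\label{eq:F}
F(\exp_\mu v)=V+v^THv+o(|v|^2)\,.
\end{equation}
\end{Lem}

\begin{proof}
Let $\psi=|v|\le\pi$ and $0<\theta<\pi$, and let $\gamma$ be the angle between $Y$ and $v$. With $g=\arccos^2$, the law of cosines reads
\[ d(X,\exp_\mu v)^2=g(\cos\theta+\delta)\,,\qquad \delta=\sin\theta\sin\psi\cos\gamma-\cos\theta\,(1-\cos\psi)\,. \]
We have $g'(\cos\theta)=-2\theta/\sin\theta$ and $g''(\cos\theta)=2\kappa/\sin^2\theta>0$, so $g$ is convex on $[-1,1]$. Expanding $g$ to first order at $\cos\theta$ gives
\begin{equation}\label{eq:R}
R(v)=2\theta(\psi-\sin\psi)\cos\gamma+2(1-\kappa)(1-\cos\psi)+\rho\,.
\end{equation}
The remainder satisfies $\rho\ge0$ by convexity and, for fixed $X$, $\rho=\kappa\psi^2\cos^2\gamma+o(\psi^2)$ by Taylor's theorem. As $v^TAv=(1-\kappa\sin^2\gamma)\psi^2$, we obtain
\begin{equation}\label{eq:bounds}
R(v)=v^TAv+o(|v|^2)\quad\mbox{and}\quad-(\pi+\kappa)|v|^2\le R(v)\le|v|^2\,.
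\end{equation}
The lower bound uses that $\psi-\sin\psi$ and $1-\cos\psi$ lie in $[0,\psi^2/2]$, and the upper bound is (\ref{eq:lip}). For $\theta=0$ we have $R(v)=|v|^2$, so (\ref{eq:bounds}) holds as well.

By dominated convergence, it remains to show that $\EE[\kappa]<\infty$. For a unit vector $w$, the variables $1-R(tw)/t^2$ are nonnegative, have expectation at most $1$, and tend to $\kappa\,w^T\Pi w$ as $t\to0$. Fatou's lemma gives $\EE[\kappa\,w^T\Pi w]\le1$, and summing over an orthonormal basis gives $(m-1)\EE[\kappa]\le m$. \qed
\end{proof}

\section{Universality of Type I Finite Sample Smeariness}

The last assertion of the following theorem is Theorem 6 of \citet{EHH21}. Their matrix $H$ is twice ours.

\begin{Th}\label{th:main}
Under Assumptions \ref{as}, let $X$ be nonsmeary. If $\Sigma$ is invertible, then so is $H$, and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\fm_n=\frac{\tr(H^{-1}\Sigma H^{-1})}{\tr\Sigma}>1\,.
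\end{equation}
In particular, if the law of $X$ is invariant under rotations about $\mu$, then $X$ is Type I finite sample smeary, with $\lim_n\fm_n=\big(1-\frac{m-1}{m}\,\EE[\kappa]\big)^{-2}$.
\end{Th}

\begin{proof}
Let $Y_j,A_j,R_j$ be the copies of $Y,A,R$ belonging to $X_j$, and put
\[ U_n=\sqrt n\,\log_\mu\mun\,,\quad Z_n=\frac1{\sqrt n}\sum_{j=1}^nY_j\,,\quad G_n(u)=nF_n\Big(\exp_\mu\frac u{\sqrt n}\Big)-nF_n(\mu)\,. \]
Then $\fm_n=\EE|U_n|^2/V$, and $U_n$ minimizes $G_n$. Lemma \ref{lem:growth} for the empirical distribution, together with (\ref{eq:lip}), gives $G_n(u)\le G_n(U_n)+|u-U_n|^2$. Therefore
\begin{equation}\label{eq:key}
G_n(u)\le G_n(w)+|u-U_n|^2\qquad\mbox{for all }u,w\in\RR^m\,.
\end{equation}

\emph{Step 1: the limit law.} For fixed $u$, Lemma \ref{lem:expansion} shows that $\sum_jR_j(u/\sqrt n)-\frac1n\sum_ju^TA_ju$ tends to zero in $L^1$. By the law of large numbers,
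\[ G_n(u)=\sum_{j=1}^nR_j(u/\sqrt n)-2Z_n^Tu=u^THu-2Z_n^Tu+o_{\Prb}(1)\,. \]
Since $\fm_n$ is bounded and $\EE|Z_n|^2=V$, the pairs $(U_n,Z_n)$ are tight. Let $(U,Z)$ be any subsequential limit in distribution. By the Euclidean CLT, $Z\sim\mathcal N(0,\Sigma)$. With $Q(u)=u^THu-2Z^Tu$, Slutsky's lemma turns (\ref{eq:key}) into
\[ Q(u)\le Q(w)+|u-U|^2\quad\mbox{a.s.} \]
for each fixed pair $u,w$. Almost surely this holds for all rational pairs at once, and then for all pairs by continuity. Taking $u=U$ shows that $U$ minimizes $Q$, so $HU=Z$. As $Z$ is not confined to a proper subspace, $H$ is invertible. The subsequential limit was arbitrary, so $U_n\to H^{-1}Z$ in distribution.

\emph{Step 2: a moment bound.} Since $H$ is positive definite, there is $c>0$ with $F(p)-V\ge2c\,d(p,\mu)^2$ for all $p\in\SSm$. Near $\mu$ this follows from (\ref{eq:F}), and elsewhere from compactness and the uniqueness of $\mu$. Thus, for $|u|\le\pi\sqrt n$, the variable $G_n(u)$ has mean at least $2c|u|^2$. It is a sum of $n$ independent terms of modulus at most $a=2\pi|u|/\sqrt n$. By \citet{Hoeffding63}, such a sum falls short of its mean by $t>0$ or more with probability at most $e^{-t^2/(2na^2)}$. Now let
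\[ B(y)=\{u\in\RR^m:\ |u|\le|y|,\ |u-y|^2\le c|u|^2\}\,. \]
If $u\in B(U_n)$, then $|u|\le\pi\sqrt n$, and (\ref{eq:key}) with $w=0$ gives $G_n(u)\le c|u|^2$. Hence
\[ \Prb\{u\in B(U_n)\}\le e^{-c^2|u|^2/(8\pi^2)}\qquad\mbox{for all }u\in\RR^m\,. \]
For $y\ne0$ the set $B(y)$ has interior points, and it rotates and scales with $y$. So $\int_{B(y)}|u|\,du=b\,|y|^{m+1}$ with a constant $b>0$, and Fubini's theorem yields
\[ b\,\EE|U_n|^{m+1}=\int_{\RR^m}|u|\,\Prb\{u\in B(U_n)\}\,du\le\int_{\RR^m}|u|\,e^{-c^2|u|^2/(8\pi^2)}\,du<\infty\,. \]

\emph{Step 3: conclusion.} The last bound does not depend on $n$, and $m+1>2$. So $|U_n|^2$ is uniformly integrable and $\EE|U_n|^2\to\EE|H^{-1}Z|^2$, which is the equality in (\ref{eq:limit}). For a unit vector $w$, the nonnegative number $1-w^THw=\EE[\kappa|\Pi w|^2]$ vanishes only if $Y\in\RR w$ a.s. This is impossible, because $\Sigma$ has rank $m\ge2$. All eigenvalues of $H$ therefore lie in $(0,1)$, which gives the inequality in (\ref{eq:limit}).

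Under rotational invariance, the symmetric matrices $\Sigma$ and $H$ commute with all rotations, so they are multiples of the identity. Taking traces gives $\Sigma=\frac Vm\Id$, which is invertible, and $H=\big(1-\frac{m-1}m\EE[\kappa]\big)\Id$. \qed
\end{proof}

The same steps describe what happens without the hypothesis of nonsmeariness.

\begin{Cor}\label{cor}
Under Assumptions \ref{as}, suppose that $X$ is not concentrated on a great hypersphere through $\mu$. If $H$ is invertible, then $X$ is Type I finite sample smeary and (\ref{eq:limit}) holds. Otherwise $\fm_n\to\infty$.
\end{Cor}

\begin{proof}
If $w^T\Sigma w=0$ for a tangent vector $w\neq0$, then $Y\perp w$ and hence $X\perp w$ a.s., which is excluded. So $\Sigma$ is invertible. If $H$ is invertible, Step 2 applies as it stands and shows that $X$ is nonsmeary, so Theorem \ref{th:main} applies. If $\fm_n\not\to\infty$, then Step 1, run along a subsequence on which $\fm_n$ is bounded, shows that $H$ is invertible. \qed
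\end{proof}

Consequently, Theorem \ref{th:main} is unchanged if ``nonsmeary'' is taken to mean that the Hessian is positive definite. Further, a great hypersphere is the intersection of $\SSm$ with a convex cone and has volume zero, so it contains no support whose convex closure, in this sense, has positive volume. Corollary \ref{cor} thus proves Conjecture 7 of \citet{EHH21} for all but the smeary variables, which by definition cannot feature FSS.

\begin{Rem}\rm
\citet[Theorem 5]{EHH21} also quote from \citet{Eltzner20} a family with arbitrarily large modulation, for $m\ge4$ and local means; cf.\ also \citet[Remark 5.8]{Pal26}. We do not revisit that family, but Corollary \ref{cor} gives the same phenomenon for all $m\ge2$ and global means.

Fix $\mu\in\SSm$, $\theta\in(0,\pi/2)$, an orthonormal basis $e_1,\dots,e_m$ of the tangent space, and weights $s_i>0$ with sum $1$. Let $X$ take each of the values $\exp_\mu(\pm\theta e_i)$ with probability $s_i/2$. Then $\kappa<1$ and $\EE[Y]=0$. The pointwise identity (\ref{eq:R}) gives $F(\exp_\mu v)-F(\mu)\ge2(1-\kappa)(1-\cos|v|)$ for $|v|\le\pi$, so $\mu$ is the unique mean. The matrices $\Sigma$ and $H$ are diagonal, with positive entries $\theta^2s_i$ and $1-\kappa+\kappa s_i$. Hence
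\[ \lim_{n\to\infty}\fm_n=\sum_{i=1}^m\frac{s_i}{(1-\kappa+\kappa s_i)^2}\,. \]
As $\theta\uparrow\pi/2$ this tends to $\sum_i1/s_i$, which is arbitrarily large for small $s_1$.
\end{Rem}

\end{document}
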